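# Reconstructing Individual Gradients from Their Sum via Random Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

Random sparsification (RS) masks every individual gradient with a common random mask before DP-SGD clips, sums and perturbs the gradients. It has been proposed as an additional defense against reconstruction attacks. We ask whether a sum formed in this order still hides its summands, and show that it does not. We consider $n$ clipped gradients whose directions in $\mathbb R^d$ stay fixed for $T$ rounds, as in logistic regression. Without RS, only their sum is revealed. With sparsification rate $r$ and no noise, almost every dataset is determined after $(1+o(1))n/(1-r)+O(\log d)$ rounds. The leading constant is optimal, and $n$ may be exponential in $d$. With noise multiplier $\sigma$ and uniformly random directions, we prove matching upper and lower bounds of order $\frac{1-r}{r}\cdot\frac{d^2\sigma^2}{T}$ on the squared reconstruction error, in an explicit parameter range. This error does not grow with $n$, and it decreases as $r$ increases. For a class of sparse records, RS permits membership inference within a constant factor of the DP limit at every privacy budget, with no knowledge of the other records.

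## 1 Introduction

A gradient can reveal the example on which it was computed (Zhu et al., 2019; Geiping et al., 2020). Distributed learning therefore uses two protections. Secure aggregation shows the server only a sum of gradients (Bonawitz et al., 2017). Differential privacy (DP) limits what that sum says about one record, even to an attacker who knows all the others. We use its Gaussian form.

**Definition 1** ($\mu$-GDP; Dong et al., 2022). A mechanism is $\mu$-GDP if testing between its outputs on two datasets that differ by adding one record is at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$.

DP-SGD (Abadi et al., 2016) clips each gradient $g_i$ to norm $C$ and adds Gaussian noise to the sum. Zhu & Blaschko (2023) first apply a random mask $m\in\{0,1\}^d$ with a fraction $r$ of zeros, and release

$$\sum_{i=1}^n m\odot g_i\cdot\min\Big(1,\frac{C}{\|m\odot g_i\|}\Big)+m\odot\mathcal N(0,C^2\sigma^2I_d).\tag{1}$$

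For every $r$, a sequence of $T$ such releases is $\mu$-GDP with $\mu=\sqrt T/\sigma$. They show that RS can improve accuracy and reduce communication. They also prove, for one scalar input and without clipping, a lower bound on the least-squares reconstruction error that grows like $1/(1-r)$. What RS does to the protection given by aggregation appears not to have been studied.

### 1.1 Our contribution

The clipping factor in (1) depends on both the record and the mask. Each new mask therefore gives the records new weights in the sum.

For example, take $C=1$ and the datasets $\{e_1+e_2,\ e_3+e_4\}$ and $\{e_1+e_3,\ e_2+e_4\}$. Their clipped sums are equal. If the first coordinate is masked, the sums become $(0,1,\frac1{\sqrt2},\frac1{\sqrt2})$ and $(0,\frac1{\sqrt2},1,\frac1{\sqrt2})$.

We determine how much this effect reveals.

1. **Without noise, aggregation loses almost no information** (Theorem 1). The dataset is determined as soon as the server has received slightly more numbers than the dataset contains.
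2. **With noise, more sparsification makes reconstruction easier** (Theorems 2 and 3). We find the optimal error up to constants, and give an attack that attains it.
3. **For sparse records, the effect is present at every privacy budget** (Theorem 4).

The attacker is passive and knows no record. Every record takes part in every round, and all records share the mask.

**Paper organization:** Section 2 reviews earlier work. Section 3 states the reconstruction results, and Section 4 describes the attack. Section 5 treats sparse records and a countermeasure. The proofs are in the Appendix.

## 2 Related works

The closest works disaggregate fixed updates over many rounds. Lam et al. (2021) recover which users took part in each round and then solve a linear system. So et al. (2023) prove that random participation exposes all updates in linearly many rounds. Their defense makes groups of users always participate together. Both attacks need participation to vary. Our results show that RS separates even a group that always participates together.

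Other attacks use a server that deviates from the protocol (Pasquini et al., 2022; Boenisch et al., 2023), or the structure of a fully connected layer (Kariyappa et al., 2023; Dimitrov et al., 2024). Reconstruction under DP is usually studied for one target when the other records are known (Balle et al., 2022; Cairney-Leeming et al., 2026). Aggregation offers no protection in that model, so our question does not arise there.

Theorem 1 is related to identifiability for secant varieties (Massarenti & Mella, 2022). That theory concerns sums with generic weights, whereas our weights all equal one, so we argue directly. Sign changes of square roots are used in distance geometry by Gkioulekas et al. (2017). Certifying a unique direct-sum decomposition through an algebra of self-adjoint maps goes back to Harrison (1975). The last stage of our attack is a variant of the robust tensor power method (Anandkumar et al., 2014).

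## 3 Reconstructing gradients from aggregated releases

**Notation & Terminology.** Let $n\ge2$, $d\ge3$ and $0<r<1$. Put $p=1-r$ and $s=pd$. The masks $m_1,\dots,m_T$ are independent and uniform among masks with $s$ ones. Squares of vectors are entrywise, and $\|\cdot\|$ is the Euclidean or operator norm. The positive constants $K,c$ may change between occurrences and are absolute unless stated otherwise.

We assume that the gradient of record $i$ has a fixed direction $u_i$, a unit vector, and that clipping is active. After division by $C$, the releases (1) are

$$y_t=\sum_{i=1}^n\phi_{m_t}(u_i)+\sigma\,m_t\odot z_t,\qquad \phi_m(u):=\frac{m\odot u}{\|m\odot u\|},\tag{2}$$

with independent $z_t\sim\mathcal N(0,I_d)$. The attacker knows $n$ and $\sigma$, and sees the *transcript* $(m_t,y_t)_{t\le T}$. In the *spherical model*, the $u_i$ are independent and uniform on the unit sphere.

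Directions are fixed when the model is frozen, as in Lam et al. (2021). They are also fixed throughout training for binary logistic regression, where the gradient of an example $x$ with label $b=\pm1$ is a positive multiple of $-bx$. In that case (2) is exact whenever $C$ is small enough for clipping to stay active, and $u_i$ is the training input up to sign and scale.

A round can be a full-batch step. It can also be an epoch without momentum that uses one mask and visits each record once, with $\sigma^2$ the total noise variance of the epoch.

### 3.1 Reconstruction without sparsification or without clipping

Let $S=\sum_iu_i$. Without RS, each release is $S$ plus noise. If the mask is applied after clipping, or if fixed gradients $u_i$ are masked and never clipped, each release is $m_t\odot S$ plus noise. In all three cases the transcript depends on the data only through $S$.

**Proposition 1.** *In the spherical model, let $\hat u_1,\dots,\hat u_n$ be unit vectors computed from $S$ and independent randomness. With probability at least $0.9$,*

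$$\max_{i,k}|\langle\hat u_k,u_i\rangle|\le K\Big(\frac1{\sqrt n}+\sqrt{\frac{\log n}{d}}\Big).$$

> **Remark 1.** In these three schemes, when $n$ is large and $\log n\ll d$, every guess is almost orthogonal to every record. This holds for every $T$, even without noise.

### 3.2 Reconstruction under RS without noise

Let $F(u_1,\dots,u_n)=\big(\sum_i\phi_{m_t}(u_i)\big)_{t\le T}$. It is defined whenever no $m_t\odot u_i$ vanishes. A dataset is *identifiable* if every $n$-tuple of unit vectors with the same value of $F$ is a reordering of it. We start with a criterion for arbitrary masks, whose sizes may differ.

**Lemma 1.** *Almost every dataset is identifiable if the supports $I_t$ of the masks satisfy the following conditions.*

- *(A) They are pairwise distinct and have at least two elements each.*
- *(B) For all distinct coordinates $j,l,l'$, some $I_t$ contains $l$ and $l'$ but not $j$.*
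- *(C) There are $\xi_1,\dots,\xi_T\in\{\pm1\}^n$ with this property: if $\nu_1,\dots,\nu_d\in\mathbb R^n$ satisfy $\langle\xi_t,\nu_j-\nu_l\rangle=0$ for all $t$ and all $j,l\in I_t$, then $\nu_1=\dots=\nu_d$.*

The signs in (C) arise because each clipping factor contains its own square root. Generic rank conditions do not depend on which branch of each root is taken. We may therefore check them as if every record could choose a sign in every round.

**Lemma 2.** *For every $\eta\in(0,\frac12]$ there are $K,c>0$, depending only on $\eta$, such that the following holds. If $r\in[\eta,1-\eta]$, $n\le e^{cd}$ and $T=\lceil(1+\eta)n/p+K\log d\rceil$, then (A)–(C) hold with probability at least $1-K/d$.*

**Theorem 1.** *Let $\sigma=0$, and let $\eta,K,c,r,n$ be as in Lemma 2.*

1. *If $T\ge(1+\eta)\frac{n}{1-r}+K\log d$, then with probability at least $1-K/d$ over the masks, almost every dataset is identifiable.*
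2. *If $T<(1-\frac1d)\frac{n}{1-r}$, then for every choice of masks, almost every dataset shares its transcript with infinitely many others.*

> **Remark 2.** The transcript has $Ts$ entries and the dataset has $n(d-1)$ degrees of freedom. For $n\gg\log d$, the threshold is asymptotically the point where these numbers meet. By comparison, once $n\ge3$ the sum $S$ alone generically determines no record.

### 3.3 Reconstruction under RS with noise

Define

$$\Lambda:=\frac{1-r}{r}\cdot\frac{d^2\sigma^2}{T},\qquad \Lambda_0:=\frac{n\log^3d}{s}.$$

**Theorem 2.** *Consider the spherical model with $\sigma>0$, $s\ge3$ and $n\le e^{cd}$. Let any attacker output $\hat u_1,\dots,\hat u_n$. With probability at least $1/2$, at least half of the records satisfy*

$$\min_k\|\hat u_k-u_i\|^2\ge c\min(1,\Lambda).$$

**Theorem 3.** *Consider the spherical model with $T\ge24d\log d/p$ and $\Lambda+\Lambda_0\le c$. With probability at least $0.9$, Algorithm 1 outputs $n$ vectors which, after reordering, satisfy*

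$$\max_i\|\hat u_i-u_i\|^2\le K(\Lambda+\Lambda_0).$$

*It runs in polynomial time if $\Lambda+\Lambda_0\le c/n^2$.*

> **Remark 3.** When Theorem 3 applies and $\Lambda\ge\Lambda_0$, the optimal squared error is of order $\Lambda$. In this range, aggregating $n$ records protects them no better than aggregating two, up to constants. The factor $(1-r)/r$ decreases with $r$, whereas the factor $1/(1-r)$ for one unclipped input increases.

## 4 Implementation of the attack

The attack first measures how masking one coordinate changes the release at another. It then separates the contributions of the records. Set

$$\kappa=(2p^2s)^{-1/2},\qquad\psi(x)_j=-\sqrt{2e/d}\,\cos(\sqrt d\,x_j),\qquad \epsilon=K_0\sqrt{\Lambda+\Lambda_0},$$

where $K_0$ is a large absolute constant. Let $P_j$ be the orthogonal projection onto $\{e_j,\mathbf 1\}^\perp$.

**Algorithm 1: Disaggregation of RS**

1. For each $j$, regress $y_{tj}$ on $(1,P_jm_t)$ by least squares, over the rounds with $m_{tj}=1$. Take the slope in the range of $P_j$, and let row $j$ of $\hat M$ be this slope times $-1/\kappa$.
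2. Let $\hat P$ project onto the span of the top $n$ left singular vectors of $\hat M$. Define $Q(x)=\hat P\hat M\psi(x)$.
3. Generate candidates on the unit sphere of this span. If $n\epsilon\le1/10$, draw $n^K$ uniform points and apply $x\mapsto Q(x)/\|Q(x)\|$ to each $\lceil K\log(n/\epsilon)\rceil$ times. Otherwise take a $4\epsilon$-net.
4. Accept the candidates with $\|Q(x)-x\|\le13\epsilon$. Return a maximal set of accepted candidates with pairwise distances at least $1$.

### 4.1 Regression on the mask

**Lemma 3.** *Let $s\ge2$ and $T\ge24d\log d/p$. With probability at least $1-1/d$ over the masks, every regression in Step 1 has a unique solution and the following properties.*

- *Adding a vector $w$ to the responses changes the slope by a vector of squared norm at most $4\|w\|^2/(p^2rT)$.*
- *The noise contributes a centered Gaussian error, with covariance at most $4\sigma^2I/(p^2rT)$ for the slope and variance at most $2\sigma^2/(pT)$ for the intercept.*

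Let $U$ have columns $u_i$, and let $H$ have columns $h_i=\sqrt{d/2}\,(u_i^2-\mathbf 1/d)$.

**Lemma 4.** *Under the assumptions of Theorem 3, $\|\hat M-UH^\top\|\le K\sqrt{\Lambda+n/s}$ with probability at least $0.97$.*

### 4.2 Separating the records

The singular vectors of $\hat M$ approximate the span of the records. To find the records inside this span, we use the fact that $h_i$ is a known function of $u_i$.

**Lemma 5.** *Under the assumptions of Theorem 3, with probability at least $0.93$ the range of $\hat P$ has an orthonormal basis $W\in\mathbb R^{d\times n}$ such that $\|W-U\|\le\epsilon$ and*

$$\|Q(W\theta)-W\theta^2\|\le\epsilon\quad\text{for every unit }\theta\in\mathbb R^n.$$

The only unit fixed points of $\theta\mapsto\theta^2$ are the standard basis vectors. The approximate fixed points of $Q$ are therefore close to the records.

## 5 Consequences for private learning

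**Sparse records at small privacy budgets.** Dense reconstruction requires a very large $\mu$. Sparse records are exposed much earlier. Suppose each record is a pair of items $\{j,l\}$ with gradient $e_j+e_l$, and let $C=1$. We represent the dataset by a simple graph with adjacency matrix $A$. Without RS, the transcript depends only on the degrees. For instance, all 3-regular graphs on $d$ vertices give the same distribution of transcripts.

**Theorem 4.** *Consider $T\ge24d\log d/p$ releases (1), with $s\ge2$ and $\mu=\sqrt T/\sigma$. With probability at least $1-1/d$ over the masks, there are linear functions $\hat A_{jl}$ of the releases such that, for every graph, $\hat A_{jl}$ is Gaussian with mean $A_{jl}$ and standard deviation at most*

$$\frac{8}{(1-r)\sqrt r\,\mu}.$$

*If $\mu^2\ge K\log d/(r(1-r)^2)$, rounding recovers the whole graph with probability at least $1-2/d$.*

By Definition 1, an attacker who knows every other edge can do no better than observing $A_{jl}$ with Gaussian noise of standard deviation $1/\mu$. For fixed $r$, RS gives the same accuracy up to a constant to an attacker who knows no edges.

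**Fixing the scale before masking.** Let $\tau\in(0,1]$. Rescale each gradient to norm $C/\sqrt{(1+\tau)p}$ and then apply (1). The DP guarantee is unchanged. Leaving such slack before a final clipping step is familiar from private sketching (Chen et al., 2022).

**Proposition 2.** *In the spherical model, except with probability $nTe^{-s\tau^2/12}$, every modified release equals $Cm_t\odot\big(S/\sqrt{(1+\tau)p}+\sigma z_t\big)$.*

Proposition 1 then applies, with this additional failure probability. In units of $C$, a record contributes $\sqrt{p/(1+\tau)}$ on average along its own direction to this linear release. Under RS it contributes $\mathbb E_m\|m\odot u_i\|\le\sqrt p$. For spherical records and $s\gg\log(nT)$, the leak can thus be removed with almost no loss of signal.

## 6 Discussion and conclusion

Masking and clipping each preserve the protection of a sum when used alone, and so does clipping followed by masking. Masking followed by clipping does not. The two orders have the same GDP guarantee, so this guarantee does not show the difference. The order matters when a system relies on aggregation for protection beyond DP.

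**Scope and Limitations:** The results require fixed gradient directions, active clipping and the same records in every round. They do not cover a deep network whose gradients turn during training. Theorem 1 is information-theoretic and assumes exact real-valued releases. Theorem 3 needs spherical records, at least order $d\log d$ rounds and $n\lesssim s/\log^3d$. Its running time is polynomial only in the stated subrange, and we do not determine the optimal error when $\Lambda\ll\Lambda_0$. The DP guarantee and the single-input bound of Zhu & Blaschko (2023) remain valid.

# Appendix

Appendix A treats the schemes that reveal only the sum. Appendix B proves the noiseless threshold. Appendices C and D prove the lower and upper bounds under noise, and Appendix E treats sparse records.

## A Proof of protection by aggregation

### A.1 Proof of Proposition 1

We may assume $\log n\le cd$, since otherwise the bound is trivial. In particular, $d$ is large. The variable $\|S\|^2$ has mean $n$ and variance $2n(n-1)/d$, so it lies in $[n/2,2n]$ with probability at least $1-8/d$.

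Since $u_i$ is independent of $S-u_i$, spherical concentration shows that, with probability at least $0.98$,

$$|\langle u_i,S\rangle|\le1+K\sqrt{\log n/d}\,(\|S\|+1)\quad\text{for all }i.$$

Dividing by $\|S\|$ gives the required bound on the component of $u_i$ along $S$.

Given $S$ and the guesses, the remaining component of $u_i$ is rotation invariant in $S^\perp$ and has norm at most one. By a union bound over $n^2$ pairs, all inner products between these components and the guesses are at most $K\sqrt{\log n/d}$ in absolute value, with probability at least $0.98$. ∎

### A.2 Proof of Proposition 2

For a uniform unit vector $u$, Dasgupta & Gupta (2003, Lemma 2.2) give

$$\Pr\big[\|m\odot u\|^2>(1+\tau)p\big]\le e^{-\frac s2(\tau-\log(1+\tau))}\le e^{-s\tau^2/12}.$$

Outside these $nT$ events, the clipping in (1) is inactive. ∎

## B Proof of reconstruction without noise

### B.1 Proof of Lemma 1

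Write $\phi_t=\phi_{m_t}$. These maps are invariant under positive scaling, so we regard $F$ as a function of $G=(g_1,\dots,g_n)\in\mathbb R^{d\times n}$. We differentiate it only along $V^n$, where $V=\{v\in\mathbb R^d:v_1=0\}$.

Consider the linear system

$$D^2F(Zv,w)-D^2F(v,Zw)=DF\,\Gamma(v,w)\quad\text{for all }v,w\in V^n.\tag{3}$$

The unknowns are a linear map $Z:V^n\to V^n$ and a bilinear map $\Gamma:V^n\times V^n\to V^n$. Since $F$ is a sum of functions of single records, (3) holds when $\Gamma=0$ and $Z$ acts as a scalar on each of the $n$ blocks.

Call $G$ *rigid* if there are no other solutions. This says that the coefficient matrix of (3) has the largest possible rank, so rigidity is an open condition. It also implies that $DF$ is injective, since otherwise $\Gamma$ could take values in its kernel.

**Step 1: a signed version of $F$ has a rigid point.** Take the signs from (C) and put $F^\xi=(\sum_i\xi_{ti}\phi_t(g_i))_t$. We solve (3) for $F^\xi$ at $g_1=\dots=g_n=\mathbf 1$.

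Let $\Pi_t=\operatorname{diag}(m_t)-m_tm_t^\top/|I_t|$ and $b_t(v,w)=v^\top\Pi_tw$. At $\mathbf 1$,

$$D\phi_t(v)=|I_t|^{-1/2}\Pi_tv,\qquad\langle\phi_t,D^2\phi_t(v,w)\rangle=-b_t(v,w)/|I_t|.$$

The second identity follows by differentiating $\|\phi_t\|^2=1$ twice.

Suppose $DF^\xi v=0$, and let $\nu_j$ be row $j$ of the $d\times n$ matrix $v$. Then $\langle\xi_t,\nu_j\rangle$ is constant over $j\in I_t$. By (C), all rows equal $\nu_1=0$. Hence $DF^\xi$ is injective.

Now take the inner product of component $t$ of (3) with $\phi_t(\mathbf 1)$. The right side vanishes. Writing $Z_{ik}$ for the blocks of $Z$, we obtain

$$\xi_{ti}\,b_t(Z_{ik}v,w)=\xi_{tk}\,b_t(v,Z_{ki}w)\quad\text{for all }v,w\in V.\tag{4}$$

Identify $V$ with $\mathbb R^d/\mathbb R\mathbf 1$. The null space of $b_t$ consists of the vectors that are constant on $I_t$, and (4) shows that $Z_{ik}$ preserves it. By (B), the intersection of these null spaces over all $t$ with $j\notin I_t$ is the line through $e_j$.

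Thus $Z_{ik}$ maps each $e_j$ to a multiple of itself. The only linear relation among the $e_j$ in the quotient is $\sum_je_j=0$, so these multiples agree and $Z_{ik}=z_{ik}I$.

Equation (4) now reads $\xi_{ti}z_{ik}=\xi_{tk}z_{ki}$ for every $t$. Condition (C) forces the $\xi_t$ to span $\mathbb R^n$. For $i\ne k$, the product $\xi_{ti}\xi_{tk}$ therefore takes both signs, and $z_{ik}=0$. So $Z$ is scalar on each block, and injectivity gives $\Gamma=0$.

**Step 2: almost every $G$ is rigid for $F$.** Let $q_{ti}=\|m_t\odot g_i\|^2$ and $\lambda_{ti}=q_{ti}^{-1/2}$. We have

$$\nabla_{g_i}\lambda_{ti}=-\lambda_{ti}^3\,m_t\odot g_i,$$

so the coefficients of (3) are polynomials in $(G,\lambda)$. The function $-\lambda_{ti}$ obeys the same differentiation rule. Substituting $\xi_{ti}\lambda_{ti}$ for $\lambda_{ti}$ therefore gives the system for $F^\xi$.

By Step 1, some minor $\Delta(G,\lambda)$ of the size that certifies rigidity is nonzero at a point satisfying all the relations $\lambda_{ti}^2q_{ti}=1$.

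By (A), the $q_{ti}$ are pairwise non-proportional irreducible real polynomials. No nonempty product of distinct ones is a square in the field $\mathbb R(G)$ of rational functions. Adjoining their square roots thus gives a field extension of degree $2^{nT}$. The square-free monomials in $\lambda$ form a basis, and every sign change is an automorphism.

Reduce $\Delta$ to this basis using $\lambda_{ti}^2=1/q_{ti}$. Some coefficient is nonzero, since otherwise $\Delta$ would vanish at the point above. The product of the images of $\Delta$ under all sign changes is then a nonzero rational function of $G$. Outside a null set every factor is nonzero, including the factor with all roots positive.

**Step 3: rigidity implies identifiability.** The set of non-identifiable $G$ with no zero entry is semialgebraic. Suppose it has positive measure. It then contains an open set.

A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map is $C^2$ off a set of lower dimension (van den Dries, 1998, Chapters 6–7). On a smaller open set we can therefore choose a $C^2$ map $G\mapsto(u_1',\dots,u_n')$ that preserves $F$ and never gives a reordering of the directions of $G$.

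Take a rigid point $G_0$ in this set, and restrict to a small box of rigid points in $G_0+V^n$. Use a chart of dimension $d-1$ for each $u'_k$. Then $F=F'\circ\Psi$, where $\Psi$ is the chosen map and $F'$ is $F$ written in these charts.

Let $J=D\Psi$. Since $DF=DF'J$ is injective and $J$ is square, $J$ is invertible. A second differentiation gives

$$D^2F(v,w)=D^2F'(Jv,Jw)+DF\,J^{-1}D^2\Psi(v,w).$$

Let $E_k$ project onto block $k$. We have $D^2F'(E_kv,w)=D^2F'(v,E_kw)$, so $Z=J^{-1}E_kJ$ solves (3) for some $\Gamma$. By rigidity, $Z$ is scalar on each block. It is also idempotent of rank $d-1$, so $Z=E_{\pi(k)}$.

The map $\pi$ is a permutation, and by continuity it is constant on the box. After relabeling, $J$ is block diagonal. Thus $u'_i$ depends only on $g_i$.

In the identity $\sum_i[\phi_t(u'_i)-\phi_t(g_i)]=0$, the summands now depend on separate variables. Each is therefore a constant vector $a_{ti}$. Both of its terms are unit vectors, so

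$$2\langle\phi_t(g_i),a_{ti}\rangle+\|a_{ti}\|^2=0.$$

The first entry of $g_i$ is nonzero, so its direction ranges over an open set. Hence $\phi_t(g_i)$ covers an open subset of the unit sphere of $\mathbb R^{I_t}$. Such a set lies in no affine hyperplane, which forces $a_{ti}=0$.

Any two coordinates lie in a common $I_t$, so $u_i'$ is a positive multiple of $g_i$. This contradicts the choice of $(u'_1,\dots,u'_n)$. ∎

### B.2 Proof of Lemma 2

Constants here depend on $\eta$, and we may assume that $d$ is large. Condition (A) fails with probability at most $T^2/\binom ds\le T^22^{-\eta d}$. Condition (B) fails with probability at most $d^3e^{-cT}$. Both are $O(1/d)$ when the constants of the lemma are chosen suitably.

For (C), let $\delta=\eta/8$. Draw independent sets $B_t$ and $B_t'$ that contain each coordinate independently with probabilities $(1-2\delta)p$ and $\delta p$. If $|B_t\cup B_t'|\le s$, extend this union uniformly to an $s$-set $I_t$. Otherwise draw a fresh uniform $s$-set. By symmetry, the masks have the correct law. Except with probability $Te^{-cd}$, we have $B_t\cup B'_t\subseteq I_t$ for all $t$.

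Put $\Omega_j=\{t:j\in B_t\}$ and $\Omega'_j=\{t:j\in B'_t\}$. Let $\Xi$ be a uniform $T\times n$ sign matrix with rows $\xi_t$ and column space $\mathcal C$. Except with probability $de^{-cT}$,

$$|\Omega_j|\ge(1-3\delta)pT\ge n+3\log_2d\quad\text{for all }j.$$

A $k$-dimensional subspace contains at most $2^k$ sign vectors. Exposing the columns one at a time shows that the rows of $\Xi$ in $\Omega_j$ have rank $n$, except with probability $2^{n-|\Omega_j|}\le d^{-3}$. Fix $\Xi$ and the $\Omega_j$ such that this holds for every $j$.

Let $\mathcal W_0=\mathbb R^T$. Let $\mathcal W_j$ consist of the vectors of $\mathcal W_{j-1}$ that agree on $\Omega_j\cup\Omega'_j$ with some element of $\mathcal C$. Writing $\mathcal U_j=\{\alpha\in\mathcal W_{j-1}:\alpha|_{\Omega_j}=0\}$, we have

$$\dim\mathcal U_j\le\dim\mathcal W_{j-1}-n,\qquad \mathcal W_j=\mathcal C\oplus\{\alpha\in\mathcal U_j:\alpha|_{\Omega'_j}=0\}.$$

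Choose $\dim\mathcal U_j$ coordinate functionals that are linearly independent on $\mathcal U_j$. The set $\Omega'_j$ is independent of $\mathcal U_j$ and contains each of their indices with probability $\delta p$. Consequently

$$\mathbb E[\dim\mathcal W_j-n]\le(1-\delta p)\,\mathbb E[\dim\mathcal W_{j-1}-n],$$

and $\mathcal W_d=\mathcal C$ except with probability $Te^{-\delta s}$. The total failure probability is $O(1/d)$.

On the remaining event, take $\nu_1,\dots,\nu_d$ as in (C). Let $\alpha_t$ be the common value of $\langle\xi_t,\nu_j\rangle$ over $j\in I_t$. Then $\alpha\in\mathcal W_d$, so $\alpha=\Xi\nu$ for some $\nu$. The rows in $\Omega_j$ have full rank, so $\nu_j=\nu$ for every $j$. ∎

### B.3 Proof of Theorem 1

Additional rounds preserve identifiability, so part 1 follows from Lemmas 1 and 2.

For part 2, $F$ is real analytic on the datasets with no zero entry. These form a manifold of dimension $n(d-1)>Ts$. The rank of $DF$ is at most $Ts$ and is locally constant outside a null set. The constant rank theorem gives a fiber of positive dimension through almost every dataset. ∎

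## C Proof of the lower bound under noise

We prove Theorem 2 by moving two records while keeping their sum fixed. Only the nonlinear part $R_m(u)=\phi_m(u)-p^{-1/2}m\odot u$ detects such a move.

**Step 1: the nonlinear part varies slowly.** Let $(u,v)$ be a uniform orthonormal pair. Put $\beta=\|m\odot u\|^2$ and $f=\phi_m(u)$. Then

$$D_vR_m(u)=(\beta^{-1/2}-p^{-1/2})\big(m\odot v-\langle v,f\rangle f\big)-p^{-1/2}\langle v,f\rangle f.$$

The two terms are orthogonal. The vector $m\odot v-\langle v,f\rangle f$ is the projection of $v$ onto an $(s-1)$-dimensional subspace of $u^\perp$. Given $u$, its mean squared norm is $(s-1)/(d-1)\le p$. Also $\mathbb E[\langle v,f\rangle^2\mid u]=(1-\beta)/(d-1)$.

Since $\beta\sim\mathrm{Beta}(s/2,(d-s)/2)$, we have $\mathbb E\beta=p$ and $\mathbb E\beta^{-1}=(d-2)/(s-2)$. Therefore

$$\mathbb E(\beta^{-1/2}-p^{-1/2})^2\le\mathbb E\frac{(\beta-p)^2}{p^2\beta}=\frac{2r}{p(s-2)},$$

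and

$$\mathbb E\|D_vR_m(u)\|^2\le\frac{2r}{s-2}+\frac r{p(d-1)}\le\frac{8r}s.\tag{5}$$

**Step 2: two similar transcripts.** Write $u_1=a+b$ and $u_2=a-b$. Given $a$, the vector $b$ is uniform on the sphere $\Sigma_a$ of radius $\sqrt{1-\|a\|^2}$ in $a^\perp$.

Fix $\delta\in(0,1]$. Draw $b'$ uniformly from the cap of angular radius $\delta$ around $b$ in $\Sigma_a$, and put $u'_1=a+b'$ and $u'_2=a-b'$. Given $(a,b')$, the vector $b$ is uniform on the corresponding cap around $b'$.

Each pair $(u_i,u'_i)$ is rotation invariant and has geodesic distance at most $\delta$. Given this distance, the position and unit tangent at each point of the connecting geodesic form a uniform orthonormal pair. The geodesic almost surely avoids $m\odot u=0$. Integrating (5) along it and using Cauchy–Schwarz gives

$$\mathbb E\|R_m(u_i)-R_m(u'_i)\|^2\le8r\delta^2/s.$$

Let $\mathbb P$ be the joint law of all these variables and the transcript. Let $\mathbb P'$ be the same law, except that the releases use $u_1',u_2'$ in place of $u_1,u_2$. The linear parts cancel because $u_1+u_2=u_1'+u_2'$. Hence

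$$\mathrm{KL}(\mathbb P\|\mathbb P')=\frac T{2\sigma^2}\,\mathbb E\Big\|\sum_{i=1}^2\big(R_m(u_i)-R_m(u'_i)\big)\Big\|^2\le\frac{16d\delta^2}{\Lambda}.$$

**Step 3: the probability of a close guess.** Let $\mathcal E$ be the event that some guess is within $\delta/20$ of $u_1$. Under $\mathbb P'$, the guesses are independent of $b$ given $(a,b')$.

The radius of $\Sigma_a$ is at least $1/2$ unless $\langle u_1,u_2\rangle>1/2$, which has probability at most $e^{-d/8}$. When the radius is at least $1/2$, a ball of radius $\delta/20$ meets $\Sigma_a$ inside a cap of angular radius $\delta/2$.

The measure of a cap of radius $\delta$ is proportional to $\int_0^\delta\sin^{d-3}t\,dt$, and $\sin(t/2)\le0.6\sin t$ on $[0,1]$. Thus

$$\mathbb P'(\mathcal E)\le e^{-d/8}+n\,0.6^{\,d-3}\le e^{-d/10}.$$

Here we used $2\le n\le e^{cd}$ with $c$ small, which also makes $d$ large.

Data processing gives $\mathbb P(\mathcal E)\log(1/\mathbb P'(\mathcal E))\le\mathrm{KL}(\mathbb P\|\mathbb P')+\log2$. With $\delta^2=\min(1,\Lambda)/1000$, this yields $\mathbb P(\mathcal E)\le1/4$.

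The same bound holds for every record. By Markov's inequality, with probability at least $1/2$ at most half of the records have a guess within $\delta/20$. ∎

## D Proof of the upper bound under noise

### D.1 Proof of Lemma 3

Put $v=\frac{(s-1)(d-s)}{(d-1)(d-2)}\ge pr/2$. Given $m_j=1$, the vector $P_jm$ has mean zero, covariance $vP_j$ and squared norm exactly $v(d-2)$. Thus $x=m_j\cdot(1,v^{-1/2}P_jm)$ lies in a space of dimension $d-1$, where $\mathbb Exx^\top=pI$ and $\|x\|^2\le d-1$.

We use the matrix Chernoff bound (Tropp, 2012). A sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $L$, with mean $aI$, has least eigenvalue below $a/2$ with probability at most $De^{-a/(8L)}$.

It follows that $\sum_tx_tx_t^\top\succeq(pT/2)I$ for all $j$, except with probability $d^2e^{-pT/(8d)}\le1/d$. The least-squares map then has squared norm at most $2/(pT)$. Rescaling the slope by $v^{-1/2}$ gives the claims. ∎

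### D.2 Proof of Lemma 4

Put $x=\|m\odot u\|^2/p$ and define the remainder $\rho_m$ by

$$\phi_m(u)=p^{-1/2}\Big(1-\frac{x-1}2\Big)m\odot u+\rho_m(u).$$

Then

$$\|\rho_m(u)\|=\tfrac12(\sqrt x-1)^2(\sqrt x+2)\le(x-1)^2.$$

For uniform $u$, write $px=X/(X+Y)$ with independent $X\sim\chi^2_s$ and $Y\sim\chi^2_{rd}$. This ratio is independent of $X+Y$, and

$$p(x-1)(X+Y)=r(X-s)-p(Y-rd).$$

Using $\mathbb E(\chi^2_k-k)^4\le60k^2$ and $\mathbb E(X+Y)^4\ge d^4$, we get $\mathbb E(x-1)^4\le K(r/s)^2$. The map $\rho_m$ is odd and the records are independent, so

$$\mathbb E\Big\|\sum_i\rho_m(u_i)\Big\|^2\le Kn(r/s)^2.\tag{6}$$

Let $M=UH^\top$ have rows $M_j$. For record $i$ we have $x-1=\sqrt{2/d}\,\langle m,h_i\rangle/p$. Whenever $m_{tj}=1$, this gives

$$y_{tj}=p^{-1/2}S_j-\kappa\langle M_j,m_t\rangle+\sum_i\rho_{m_t}(u_i)_j+\sigma z_{tj}.$$

Over these rounds, $(I-P_j)m_t$ is constant. The first two terms are therefore an affine function of $P_jm_t$ with slope $-\kappa P_jM_j$. On the event of Lemma 3, the error $\hat M-M$ has three parts.

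*Projection.* Since $M_j\perp\mathbf 1$, we have $\|(I-P_j)M_j\|^2=\frac d{d-1}M_{jj}^2$. The entry $M_{jj}=\sum_iu_{ij}h_{ij}$ is a sum of independent centered terms of variance at most $K/d^2$. This part has expected squared Frobenius norm at most $Kn/d$.

*Remainder.* We have $4/(\kappa^2p^2rT)=8s/(rT)$. By Lemma 3 and (6), the expected squared Frobenius norm of this part, restricted to that event, is at most $Knr/s$.

*Noise.* Given the masks, the rows are independent centered Gaussians with covariance at most $\frac{8s\sigma^2}{rT}I=\frac{8\Lambda}dI$. The associated bilinear form, at any pair of unit vectors, is Gaussian with variance at most $8\Lambda/d$. A union bound over two $1/4$-nets bounds the operator norm by $K\sqrt\Lambda$, except with probability $e^{-d}$.

The condition $\Lambda_0\le c$ makes $d$ large. Markov's inequality for the first two parts completes the proof. ∎

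### D.3 Proof of Lemma 5

Let $\omega=\sqrt{n\log^3d/d}\le\sqrt{\Lambda_0}$. We first show that, with probability at least $0.96$, all singular values of $U$ and $H$ are within $K\omega$ of one, and

$$\sup_{\|\theta\|=1}\|H^\top\psi(U\theta)-\theta^2\|\le K\omega.\tag{7}$$

Write $u_i=g_i/\|g_i\|$ for a standard Gaussian matrix $G$. Put $U_0=G/\sqrt d$ and $H_0=(G\odot G-\mathbf 1\mathbf 1^\top)/\sqrt{2d}$. The columns of $U-U_0$ and $H-H_0$ are

$$(1-\|g_i\|/\sqrt d)\,u_i\qquad\text{and}\qquad\sqrt{d/2}\,(1-\|g_i\|^2/d)\,u_i^2.$$

Each has mean squared norm at most $K/d$. The map $\psi$ is bounded in norm by $\sqrt{2e}$ and is $\sqrt{2e}$-Lipschitz. By Markov's inequality, it suffices to prove the claims for $U_0$ and $H_0$.

Vershynin (2012, Theorem 5.45) shows that a $d\times n$ matrix with $2\le n\le d$ and independent isotropic rows $X_j$ has singular values $s_k$ satisfying

$$\mathbb E\max_k|s_k-\sqrt d|\le K\sqrt{\log n\cdot\mathbb E\max_j\|X_j\|^2}.$$

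For both $\sqrt d\,U_0$ and $\sqrt d\,H_0$, the expectation under the root is at most $Kn\log^2d$. This proves the claim about singular values.

Let $\gamma_j$ be the rows of $G$. For unit $\alpha,\theta\in\mathbb R^n$,

$$\langle\alpha,H_0^\top\psi(U_0\theta)\rangle=-\frac{\sqrt e}d\sum_{j=1}^d\langle\alpha,\gamma_j^2-\mathbf 1\rangle\cos\langle\gamma_j,\theta\rangle.$$

Two Gaussian integrations by parts give $\mathbb E[(\gamma_{ji}^2-1)\cos\langle\gamma_j,\theta\rangle]=-\theta_i^2e^{-1/2}$. The mean of the display is therefore $\langle\alpha,\theta^2\rangle$.

The summands are independent and have subexponential norm at most $K$. Bernstein's inequality bounds the deviation by $K\sqrt{n\log d/d}$ simultaneously on two $1/d$-nets, each of size at most $(3d)^n$. When $\|U_0\|,\|H_0\|\le2$, the deviation is $K$-Lipschitz in $(\alpha,\theta)$. This proves (7).

Now intersect with the event of Lemma 4, and put $\zeta=\|\hat M-UH^\top\|$. The $(n+1)$-st singular value of $\hat M$ is at most $\zeta$. Hence $\|(I-\hat P)UH^\top\|\le2\zeta$ and $\|(I-\hat P)U\|\le4\zeta$.

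The singular values of $\hat PU$ are thus within $K(\zeta+\omega)$ of one. Its polar factor $W$ is an orthonormal basis of the range of $\hat P$, with $\|W-U\|\le K(\zeta+\omega)$. Since $\hat PW=W$, the bounds on $\psi$ and (7) give

$$\|Q(W\theta)-W\theta^2\|\le\|\hat M\psi(W\theta)-W\theta^2\|\le K(\zeta+\omega).$$

Both bounds are at most $\epsilon$ when $K_0$ is large enough. ∎

### D.4 Proof of Theorem 3

Work on the event of Lemma 5, in the coordinates given by $W$. Then $\|Q(\theta)-\theta^2\|\le\epsilon$ for unit $\theta$. We may assume $\epsilon\le1/200$.

**Acceptance.** If $\|\theta-e_i\|\le4\epsilon$, then $\|\theta^2-e_i\|\le8\epsilon$, so $\theta$ is accepted.

Conversely, an accepted $\theta$ has $\|\theta^2-\theta\|\le14\epsilon$. Since $|x^2-x|\ge\frac12\operatorname{dist}(x,\{0,1\})$, it is within $28\epsilon$ of a vector in $\{0,1\}^n$. As $\|\theta\|=1$, that vector is some $e_i$.

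Suppose every $e_i$ has a candidate within $4\epsilon$. The accepted points then form $n$ clusters of diameter less than $1$, at mutual distance greater than $1$. Step 4 returns one point from each, within $29\epsilon$ of the corresponding record. A $4\epsilon$-net supplies such candidates, so it remains to treat the iteration.

**Iteration.** Let $n\epsilon\le1/10$. Call $\theta$ *good for $i$* if $|\theta_i|\ge2\max_{k\ne i}|\theta_k|$.

A uniform start is good for $i$ with probability at least $n^{-K}$. Indeed, the other coordinates of a standard Gaussian vector are all at most $\sqrt{2\log4n}$ in absolute value with probability at least $1/2$. Independently, coordinate $i$ exceeds twice this value with inverse-polynomial probability. Polynomially many starts therefore include a good one for every $i$, with probability at least $0.99$.

For a good $\theta$, put $\tau=\|\theta_{-i}\|/|\theta_i|$. Then $\theta_i^{-2}=1+\tau^2\le n$, so $\epsilon\le0.1\theta_i^2$ and $\epsilon\tau\le0.1$. It follows that

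$$Q(\theta)_i\ge0.9\,\theta_i^2,\qquad\max_{k\ne i}|Q(\theta)_k|\le0.35\,\theta_i^2,$$

$$\|Q(\theta)_{-i}\|\le\theta_i^2\big(\tau/2+\epsilon(1+\tau^2)\big)\le\theta_i^2(0.6\tau+\epsilon).$$

The next iterate is good for $i$, has positive $i$-th coordinate, and satisfies $\tau'\le\frac23\tau+\frac{10}9\epsilon$. After $\lceil K\log(n/\epsilon)\rceil$ steps, $\|\theta-e_i\|\le\tau\le4\epsilon$.

This branch takes polynomial time, and it is used whenever $\Lambda+\Lambda_0\le c/n^2$. ∎

## E Proof of reconstruction of sparse records

We prove Theorem 4. Let $\alpha=1-2^{-1/2}$, let $A_j$ be row $j$ of $A$, and let $D_j$ be the degree of $j$.

When $m_j=1$, the edge $\{j,l\}$ contributes exactly $1-\alpha m_l$ to coordinate $j$. With $p'=(s-1)/(d-1)$, the rounds with $m_{tj}=1$ therefore satisfy

$$y_{tj}=(1-\alpha p')D_j-\alpha\langle P_jA_j,P_jm_t\rangle+\sigma z_{tj}.$$

This is an exact linear model. On the event of Lemma 3, least squares gives unbiased and jointly Gaussian estimates of $D_j$ and $P_jA_j$.

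For $l\ne j$ we have $A_{jl}=(P_jA_j)_l+D_j/(d-1)$. The resulting estimate has standard deviation at most

$$\frac{2}{\alpha p\sqrt r\,\mu}+\frac{\sqrt2}{(1-\alpha)(d-1)\sqrt p\,\mu}\le\frac8{p\sqrt r\,\mu}.$$

Rounding fails on a given entry with probability at most $2\exp(-p^2r\mu^2/512)$. A union bound over the pairs proves the last claim. ∎
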